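\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,mathtools,amssymb}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{stassumption}{Standing Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Extended games for uncertain Nash problems:\\
Spurious equilibria and the size of compact reformulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized Nash equilibrium problem with a robust coupling constraint is commonly replaced by a small ``extended game'' in which the agents also choose dual variables. This preserves the variational equilibria, but may create spurious non-variational ones. We ask how large an extended game must be in order to have exactly the original equilibria. With unbounded auxiliary variables, no extra inequality is needed. With a compact feasible set, we prove that standard uncertainty sets force a size exponential in the number of agents, even if semidefinite constraints are allowed. For $N$ agents with scalar, symmetric interval uncertainty we determine the whole trade-off: excluding the spurious equilibria that use less than a fraction $\rho$ of the resource takes size $e^{N\varphi(\rho)}$, up to a polynomial factor, for an explicit entropy function $\varphi$.
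\end{abstract}

\section{Introduction}
Generalized Nash equilibrium problems (GNEPs) model agents that draw on a common resource \cite{FK}. When consumption is uncertain, one may require the resource constraint to hold for all disturbances in given polytopes. Listing the extreme scenarios then takes exponentially many inequalities in the number of agents. Robust optimization avoids the list through linear programming duality \cite{BEN}. Chen \emph{et al.} \cite{Chen} and Xu \emph{et al.} \cite{Xu} applied this device to games by adding the dual variables to the agents' strategies, and Fochesato, Fabiani and Lygeros \cite{FFL} included uncertainty in the resource itself. The resulting \emph{extended game} is small, keeps the original costs, and has one shared feasible set that is convex and compact, as in Rosen's theory \cite{Rosen}.

In a game, however, an auxiliary variable has an owner. An agent that picks a loose dual certificate reserves resource it does not use, and no other agent can release it. Consequently, the equivalence stated in \cite[Th.~1]{FFL} fails for general equilibria, although it holds for the variational ones sought by the algorithm of that paper. It is natural to expect that some other choice of auxiliary variables repairs this. We therefore ask: \emph{how small can a compact extended game be, if it is to have exactly the original equilibria?}

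To our knowledge this question has not been studied. The theory of extended formulations \cite{Yannakakis,GPT} gives superpolynomial lower bounds for hard combinatorial polytopes \cite{Fiorini,LRS}, but our feasible sets have lifts of linear size. Closer in spirit are \cite{KPT}, where a symmetry requirement forces large lifts, and \cite{LKB}, which studies when a parametrization preserves local minima. Neither involves ownership of variables. Our contributions are the following:
\begin{enumerate}
\item We give an exact extended game with as many inequalities as the dual one, but with an unbounded feasible set (\S\ref{sec:ext}).
\item We show that compact exact extended games, polyhedral or semidefinite, obey a lower bound that is \emph{multiplicative} over the agents (\S\ref{sec:exact}). For budgeted uncertainty over $T$ periods it equals $T^N$, and for unit budget it is attained up to the local constraints (\S\ref{sec:example}).
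\item For scalar interval uncertainty we find, up to a polynomial factor, the size needed to guarantee any given level of resource use. The best fraction that polynomial size can guarantee has order $\sqrt{(\ln N)/N}$ (\S\ref{sec:tradeoff}).
\end{enumerate}
All proofs are collected in the Appendix.

\subsection{Preliminaries}
\subsubsection{Notation}
We write $\mc I=\{1,\dots,N\}$, with $N\ge2$. A vector $\bs x$ stacks blocks $x_i$, $i\in\mc I$, and $\bs x_{-i}$ omits block $i$. The unit vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. Vector inequalities and absolute values are entrywise. A polytope is \emph{$2$-level} if, for each facet, some affine function equals $-1$ on that facet and $1$ at all remaining vertices. Points, simplices and boxes are $2$-level.

\subsubsection{Standard tools}
If $A,B\succeq0$ and $\tr(AB)=0$, then $AB=0$. For symmetric $A,B$, the Golden--Thompson inequality reads $\tr e^{A+B}\le\tr(e^Ae^B)$ \cite{Bhatia}. By Kakutani's theorem, a set-valued map from a nonempty compact convex set to itself has a fixed point if it has closed graph and nonempty convex values. For $N\ge2$, halfspaces cut out at most $2^{N^2}$ distinct subsets of $\{\pm1\}^N$ \cite{Cover}.

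\section{Uncertain games and their extensions}\label{sec:ext}
We first describe the uncertain game, and then the class of reformulations to which our bounds apply.

\subsection{Mathematical setup}
As in \cite{FFL}, agent $i$ chooses $x_i\in\Omega_i\subset\R^{n_i}$, subject to
\[
\textstyle\sum_{i\in\mc I}(a_i+P_i\delta_i)^\top x_i\le b+q^\top\delta
\]
for all $\delta_i\in\Delta_i=\{\delta_i\mid D_i\delta_i\le d_i\}$ and $\delta\in\Delta$. Let $\mc U_i=a_i+P_i\Delta_i$ and $\beta=b+\min_{\delta\in\Delta}q^\top\delta$. The worst-case \emph{loads} are
\[
h_i(x_i)=\max_{u\in\mc U_i}u^\top x_i,\qquad
H(\bs x)=\textstyle\sum_{i\in\mc I}h_i(x_i).
\]
We denote by $\mc F_i(x_i)$ the face of $\mc U_i$ on which the maximum is attained. With $\Omega=\prod_i\Omega_i$, the feasible set is
\[
\mc X=\{\bs x\in\Omega\mid H(\bs x)\le\beta\}.
\]

\begin{stassumption}
The sets $\Omega_i$, $\Delta_i$ and $\Delta$ are nonempty polytopes, $\beta>0$, and $H(\bs x)<\beta$ for some $\bs x\in\operatorname{int}\Omega$.\hfill$\square$
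\end{stassumption}

Costs $J_i(x_i,\bs x_{-i})$ are \emph{admissible} if they are convex and $\mc C^1$ in $x_i$. A point $\bs x\in\mc X$ is a generalized Nash equilibrium (GNE) of the uncertain game if each $x_i$ minimizes $J_i(\cdot,\bs x_{-i})$ over $\mc X_i(\bs x_{-i})=\{x_i'\mid(x_i',\bs x_{-i})\in\mc X\}$.

\subsection{Extended games and spurious equilibria}
Let agent $i$ now choose $w_i=(x_i,y_i)$, where $y_i$ has any finite dimension. Throughout, $\bs x$ denotes the $x$-part of $\bs w$, and we say that $\bs w$ lies \emph{over} $\bs x$.

\begin{definition}\label{def:ext}
An \emph{extension of size $M$} is a set
\[
\mc W=\{\bs w\in\mc A\mid G(\bs w)\succeq0\}
\]
whose projection onto the $x$-variables is $\mc X$. Here $\mc A$ is an affine subspace and $G$ is an affine map into the real symmetric $M\times M$ matrices. In its \emph{extended game}, agent $i$ minimizes $J_i(x_i,\bs x_{-i})$ over all $w_i$ with $(w_i,\bs w_{-i})\in\mc W$.\hfill$\square$
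\end{definition}

A system of $M$ linear inequalities is the case of diagonal $G$. Local inequalities count towards the size, whereas equations and variables are free. Duality gives the extension
\begin{equation}\label{eq:dual}
\begin{gathered}
x_i\in\Omega_i,\quad y_i\ge0,\quad D_i^\top y_i=P_i^\top x_i\quad(i\in\mc I),\\
\textstyle\sum_{i\in\mc I}(a_i^\top x_i+d_i^\top y_i)\le\beta,
\end{gathered}
\end{equation}
which is compact when all $d_i>0$. In \cite{FFL}, $\beta$ is dualized too, through a vector $z$. The distributed form of that game, with local copies of $z$, also fits Definition~\ref{def:ext}.

In any extension, every point over a GNE is a GNE. The variational equilibria correspond in both directions, since the variational inequality that defines them involves only the $x$-variables. Other equilibria need not correspond.

\begin{example}\label{ex:hoard}
Let $N=2$, $\Omega_i=\Delta_i=[-1,1]$, $a_i=0$, $P_i=1$, $b=1$ and $q=0$, so that $\mc X=\{|x_1|+|x_2|\le1\}$. For $J_1=(x_1-1)^2$ and $J_2=x_2^2$, the only GNE is $(1,0)$. System \eqref{eq:dual} becomes $x_i=y_i^+-y_i^-$, $y_i^\pm\ge0$, $\sum_i(y_i^++y_i^-)\le1$. The point $\bs x=0$, $y_1=0$, $y_2=(\frac12,\frac12)$ is a GNE of the extended game: agent 2 has zero cost and agent 1 cannot move. The vector $z$ of \cite{FFL} does not help, as here it can only tighten the constraint.\hfill$\square$
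\end{example}

\begin{definition}
A GNE $\bs w$ of an extended game is \emph{spurious} if $\bs x$ is not a GNE of the uncertain game. An extension is \emph{exact} if no admissible costs give a spurious GNE. For $\rho\in(0,1]$, it is \emph{$\rho$-exact} if no admissible costs give a spurious GNE with $H(\bs x)<\rho\beta$.\hfill$\square$
\end{definition}

Exactness implies $1$-exactness. Both are governed by the sets of decisions that the agents can reach from $\bs w\in\mc W$:
\[
\mc R_i(\bs w)=\{x_i'\mid\exists\,y_i':((x_i',y_i'),\bs w_{-i})\in\mc W\}.
\]

\begin{lemma}\label{lem:reach}
Let $\mc W$ be an extension.

(i) If $\mc R_i(\bs w)=\mc X_i(\bs x_{-i})$ for all $i$ and $\bs w\in\mc W$, then $\mc W$ is exact.

(ii) A compact $\mc W$ is $\rho$-exact if and only if
\begin{equation}\label{eq:reach}
\mc R_i(\bs w)\supseteq\{x_i'\in\Omega_i\mid H(x_i',\bs x_{-i})\le\rho\beta\}
\end{equation}
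for all $i$ and all $\bs w\in\mc W$ with $H(\bs x)<\rho\beta$.\hfill$\square$
\end{lemma}

Without compactness there is a simple repair: give every agent an additive share of all auxiliary variables.

\begin{proposition}\label{prop:unbounded}
Let $\mc W$ be an extension with auxiliary vector $\bs y\in\R^m$. Let agent $i$ choose $(x_i,v_i)$, with $v_i\in\R^m$, subject to $(\bs x,\sum_iv_i)\in\mc W$. This is an exact extension of the same size.\hfill$\square$
\end{proposition}

One might hope to recover compactness by confining the $v_i$ to a large enough box. We show next that, in general, neither this nor any other small modification works.

\section{The size of compact extended games}\label{sec:size}
\subsection{A common midpoint}
Suppose that each agent can move from $\bar{\bs x}$ in two opposite directions. Each pair of moves lifts to a segment in $\mc W$, but the $N$ segments need not meet. In Example~\ref{ex:hoard}, the lifts of $\pm e_i$ have midpoint $y_i=(\frac12,\frac12)$, $\bs y_{-i}=0$, which depends on $i$. Our key observation is that compactness and freedom to deviate together force a common midpoint.

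\begin{lemma}\label{lem:mid}
Let $\mc W$ be a compact extension, $\bar{\bs x}\in\mc X$ and $\xi_i\in\R^{n_i}$. Suppose that $\bar x_i\pm\xi_i\in\mc R_i(\bs w)$ for all $i$ and all $\bs w\in\mc W$ over $\bar{\bs x}$. Then there are $\bar{\bs w}\in\mc W$ over $\bar{\bs x}$ and $\bs w^{i,\pm}\in\mc W$ over $(\bar x_i\pm\xi_i,\bar{\bs x}_{-i})$ such that $\bar{\bs w}=\frac12(\bs w^{i,+}+\bs w^{i,-})$ for every $i\in\mc I$.\hfill$\square$
\end{lemma}

We combine this with the usual factorization of valid inequalities through a lift \cite{Yannakakis,GPT}, in the following form.

\begin{lemma}\label{lem:cert}
Let $\mc W$ be a compact extension. For every $\bs u\in\prod_i\mc U_i$ there is $Z_{\bs u}\succeq0$ such that $\beta-\bs u^\top\bs x=\tr(Z_{\bs u}G(\bs w))$ for all $\bs w\in\mc W$.\hfill$\square$
\end{lemma}

\subsection{Exact extensions}\label{sec:exact}
The next notion measures what one agent contributes to the size.

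\begin{definition}
Let $\bar{\bs x}\in\mc X$ have slack $s=\beta-H(\bar{\bs x})>0$. A \emph{staircase of length $r\ge0$} for agent $i$ at $\bar{\bs x}$ consists of $u^0,\dots,u^r\in\mc F_i(\bar x_i)$ and $\xi^1,\dots,\xi^r\in\R^{n_i}$ such that $\bar x_i\pm\xi^k\in\mc X_i(\bar{\bs x}_{-i})$ and
\[
(u^k)^\top\xi^k=s,\qquad(u^j)^\top\xi^k=-s
\]
for all $0\le j<k\le r$.\hfill$\square$
\end{definition}

In words, the move $\xi^k$ exhausts the resource in scenario $u^k$, and the opposite move exhausts it in all earlier scenarios.

\begin{theorem}\label{th:product}
Suppose that, at a common point $\bar{\bs x}$, each agent $i$ has a staircase of length $r_i$. Then every compact $1$-exact extension, and hence every compact exact one, has size at least $\prod_{i\in\mc I}(r_i+1)$.\hfill$\square$
\end{theorem}

Staircases arise from ties between worst-case scenarios.

\begin{corollary}\label{cor:faces}
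Let $\hat{\bs x}\in\operatorname{int}\Omega$ satisfy $H(\hat{\bs x})=\beta$ and $h_i(\hat x_i)\ne0$ for all $i$. Put $r_i=\dim\mc F_i(\hat x_i)$ if this face is $2$-level, and $r_i=1$ otherwise. Then every compact $1$-exact extension has size at least $\prod_i(r_i+1)$. In particular, the size is at least $2^{N_0}$ if $N_0$ agents have more than one worst case at $\hat{\bs x}$.\hfill$\square$
\end{corollary}

Theorem~\ref{th:product} cannot be strengthened to a count of the facets of $\mc X$. Bounded auxiliary variables can still give an exponential saving, and the theorem is nearly tight in the following such case.

\begin{proposition}\label{prop:box}
Let $n_1=p$, $n_i=1$ for $i\ge2$, $\Omega_i=\mc U_i=[-1,1]^{n_i}$ and $\beta=1$, so that $\mc X$ is an $\ell_1$-ball with $2^{p+N-1}$ facets. The least size of a compact exact extension lies between $(p+1)2^{N-1}$ and $(N+1)p\,2^{N-1}$.\hfill$\square$
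\end{proposition}

\subsection{Trading size for wasted resource}\label{sec:tradeoff}
Spurious equilibria might be tolerable if they wasted little of the resource. We settle what this concession buys in the $N$-agent version of Example~\ref{ex:hoard}. With $0\ln0=0$, let
\[
\varphi(\rho)=\tfrac{1+\rho}2\ln(1+\rho)+\tfrac{1-\rho}2\ln(1-\rho).
\]
This is the rate-distortion function of a fair bit, in nats, at distortion $(1-\rho)/2$. The series $\varphi(\rho)=\sum_{j\ge1}\rho^{2j}/(2j(2j-1))$ gives $\rho^2/2\le\varphi(\rho)\le\rho^2\ln2$.

\begin{theorem}\label{th:rate}
Let $\Omega_i=\mc U_i=[-1,1]$ for all $i$, $\beta=1$ and $\rho\in(0,1]$.

(i) For every compact extension of size $M<e^{N\varphi(\rho)}$, there is $\bs c\in\{\pm e_1,\dots,\pm e_N\}$ such that, with costs $J_j=(x_j-c_j)^2$, the extended game has a GNE with $\|\bs x\|_1<\rho$. The only GNE of the uncertain game is $\bs c$.

(ii) There is a compact, polyhedral, $\rho$-exact extension of size at most $2N^5e^{N\varphi(\rho)}$.\hfill$\square$
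\end{theorem}

The least size of a compact $\rho$-exact extension is thus $e^{N\varphi(\rho)}$ within a factor $2N^5$, uniformly in $\rho$, whether or not semidefinite constraints are allowed. It is polynomial in $N$ if and only if $\rho=O(\sqrt{(\ln N)/N})$. At $\rho=1$ it is exactly $2^N$, attained by listing all scenarios.

\begin{remark}
The lower bounds use only costs $\|x_i-c_i\|^2$, so they persist for strongly monotone potential games. They allow any number of auxiliary variables, of any bounded magnitude. They do not cover reformulations that alter the costs or give different agents different coupling constraints.\hfill$\square$
\end{remark}

\section{Illustrative example}\label{sec:example}
Let $N$ agents schedule activities $x_i\in[0,1]^T$ over $T$ periods. One unit of activity in period $t$ consumes $a+\delta_{i,t}$ units of the resource, with $a\ge0$. We take the one-sided budgeted uncertainty set \cite{BS}
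\[
\Delta_i=\{\delta_i\in[0,1]^T\mid\mathbf 1^\top\delta_i\le\Gamma\},
\]
with an integer $1\le\Gamma<T$, and we let $0<\beta<N(aT+\Gamma)$.

The flat schedule $\hat x_i=\beta\mathbf 1/(N(aT+\Gamma))$ meets the hypotheses of Corollary~\ref{cor:faces}. Its worst-case faces are translates of $\{\delta\in[0,1]^T\mid\mathbf 1^\top\delta=\Gamma\}$. This polytope has dimension $T-1$. It is $2$-level, because its vertices are binary and its facets have the form $\delta_t=0$ or $\delta_t=1$. Every compact exact extension therefore has size at least $T^N$.

For $\Gamma=1$ we have $h_i(x_i)=a\mathbf 1^\top x_i+\max_tx_{i,t}$ on $\Omega_i$. Hence $T^N+2NT$ inequalities describe $\mc X$, and listing the scenarios is optimal up to the $2NT$ local bounds.

For ten agents and $T=24$, system \eqref{eq:dual} has $N(4T+1)+1=971$ inequalities, and so does its unbounded exact version from Proposition~\ref{prop:unbounded}. A compact exact extension needs size at least $24^{10}>6\cdot10^{13}$.

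\section{Conclusion}
An extended game for a robust coupling constraint can be small and compact, small and exact, or compact and exact, but in general not all three. For scalar, symmetric interval uncertainty, the cost of approaching exactness is given by the binary rate-distortion function. One case that we leave open is that of several agents with $p$-dimensional symmetric boxes, where the lower bound is $(p+1)^N$ and the scenario list has $2^{pN}$ entries.

\appendix
\subsection{Proofs of \S\ref{sec:ext}}
\textit{Proof of Lemma~\ref{lem:reach}}:
The set $\mc R_i(\bs w)$ is convex, contains $x_i$, lies in $\mc X_i(\bs x_{-i})$ and depends only on $\bs w_{-i}$. A point $\bs w\in\mc W$ is a GNE exactly when each $x_i$ minimizes $J_i(\cdot,\bs x_{-i})$ over $\mc R_i(\bs w)$. This gives (i).

For (ii), assume \eqref{eq:reach} and let $\bs w$ be a GNE with $H(\bs x)<\rho\beta$. Then $\mc R_i(\bs w)$ is a neighborhood of $x_i$ in $\Omega_i$. By convexity, $x_i$ minimizes $J_i(\cdot,\bs x_{-i})$ over all of $\Omega_i$, so $\bs w$ is not spurious.

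Conversely, let $H(\bs x)<\rho\beta$, and let $x_i'$ belong to the right-hand side of \eqref{eq:reach} but not to the compact set $\mc R=\mc R_i(\bs w)$. Let $t$ be the last point of the segment $[x_i,x_i']$ in $\mc R$. As $t\ne x_i'$, convexity gives $H(t,\bs x_{-i})<\rho\beta$. Take $c$ on the segment beyond $t$, and let $t'$ be its projection onto $\mc R$. Since $\|t'-t\|\le\|c-t\|$, we have $H(t',\bs x_{-i})<\rho\beta$ for $c$ close to $t$.

Give agent $i$ the cost $\|\cdot-c\|^2$, and each $j\ne i$ the cost $\|\cdot-x_j\|^2$. Any point $((t',y_i'),\bs w_{-i})\in\mc W$ is then a GNE. It is spurious, because $c\in\mc X_i(\bs x_{-i})$ and $c\ne t'$. Hence $\mc W$ is not $\rho$-exact.\hfill$\blacksquare$

\smallskip
\textit{Proof of Proposition~\ref{prop:unbounded}}:
The substitution $\bs y=\sum_iv_i$ changes neither the projection nor the size. Given $x_i'\in\mc X_i(\bs x_{-i})$, pick $\bs y'$ with $((x_i',\bs x_{-i}),\bs y')\in\mc W$. Agent $i$ reaches $x_i'$ by playing $v_i'=\bs y'-\sum_{j\ne i}v_j$, so Lemma~\ref{lem:reach}(i) applies.\hfill$\blacksquare$

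\subsection{Proofs of \S\ref{sec:size}}
\textit{Proof of Lemma~\ref{lem:mid}}:
Let $\mc K$ be the set of points of $\mc W$ over $\bar{\bs x}$. Let $\mc K_i\subseteq\mc K$ consist of all midpoints $\frac12(\bs w^++\bs w^-)$ with $\bs w^\pm\in\mc W$ over $(\bar x_i\pm\xi_i,\bar{\bs x}_{-i})$. These sets are compact and convex, and $\mc K\ne\emptyset$. We must show that $\bigcap_i\mc K_i\ne\emptyset$. For $\bs w\in\mc K$, put
\[
\Phi_i(\bs w)=\{\bs v\in\mc K_i\mid\bs v_{-i}=\bs w_{-i}\}.
\]
This set is convex, and it contains the midpoint of the two deviations that the hypothesis provides. The graph of $\Phi_i$ is compact. Kakutani's theorem thus applies to $\frac1N\sum_i\Phi_i$ on $\mc K$. It yields $\bar{\bs w}$ and $\bs v^i\in\Phi_i(\bar{\bs w})$ with $\sum_i(\bs v^i-\bar{\bs w})=0$. The $i$-th summand is supported on block $i$, so every summand vanishes. Hence $\bar{\bs w}\in\mc K_i$ for all $i$.\hfill$\blacksquare$

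\smallskip
\textit{Proof of Lemma~\ref{lem:cert}}:
We may take $\mc A=\operatorname{aff}\mc W$. Let $\bs w^\circ$ lie in the relative interior of $\mc W$. Every $\bs w\in\mc W$ appears with positive weight in a convex combination of points of $\mc W$ equal to $\bs w^\circ$, so $\ker G(\bs w^\circ)\subseteq\ker G(\bs w)$. As $G$ is affine, this inclusion holds on $\mc A$. By restricting $G$ to the orthogonal complement of that kernel, and padding the certificates with zeros afterwards, we may assume $G(\bs w^\circ)\succ0$.

Semidefinite duality under Slater's condition now gives, for every affine $f$, some $Z\succeq0$ with $f-\min_{\mc W}f=\tr(ZG(\cdot))$ on $\mc A$. Since $\mc X$ has more than one point, some $f$ is nonconstant on $\mc W$. Adding the identities for this $f$ and for $-f$ represents a positive constant in the same form. Therefore every affine function that is nonnegative on $\mc W$ has such a representation, and $\beta-\bs u^\top\bs x$ is one of them.\hfill$\blacksquare$

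\smallskip
\textit{Proof of Theorem~\ref{th:product}}:
We use the midpoints to set up a triangularity argument, of the kind used for semidefinite rank in \cite{GRT}. Write $u_i^k,\xi_i^k$ for the staircase of agent $i$, and set $\xi_i^0=0$. For $\bs k\in\prod_i\{0,\dots,r_i\}$, let $Z_{\bs k}$ be the matrix that Lemma~\ref{lem:cert} assigns to the scenario $(u_i^{k_i})_{i\in\mc I}$.

Fix $\bs k$. By Lemma~\ref{lem:reach}(ii) with $\rho=1$, Lemma~\ref{lem:mid} applies to the vectors $\xi_i^{k_i}$. Put $G_{\bs k}=G(\bar{\bs w})$ and $G_i^\pm=G(\bs w^{i,\pm})\succeq0$, so that $G_{\bs k}=\frac12(G_i^++G_i^-)$ for all $i$. All the scenarios are worst cases at $\bar{\bs x}$. Thus, for each multi-index $\bs j$,
\[
\tr(Z_{\bs j}G_{\bs k})=s,\qquad
\tr(Z_{\bs j}G_i^\pm)=s\mp(u_i^{j_i})^\top\xi_i^{k_i}.
\]
If $\bs j$ precedes $\bs k$ lexicographically, then $j_i<k_i$ for some $i$. For this $i$, we get $\tr(Z_{\bs j}G_i^-)=0$ and $\tr(Z_{\bs k}G_i^+)=0$. Hence $Z_{\bs j}G_i^-=0$ and $G_i^+Z_{\bs k}=0$, which give
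\begin{equation}\label{eq:tri}
Z_{\bs j}G_{\bs k}Z_{\bs k}=\tfrac12Z_{\bs j}(G_i^++G_i^-)Z_{\bs k}=0.
\end{equation}

Since $\tr(Z_{\bs k}G_{\bs k})>0$, some $v_{\bs k}\in\R^M$ in the range of $Z_{\bs k}$ has $v_{\bs k}^\top G_{\bs k}v_{\bs k}>0$. By \eqref{eq:tri}, $G_{\bs k}v_{\bs k}$ is orthogonal to all earlier $v_{\bs j}$. So $v_{\bs k}$ is outside their span. The $\prod_i(r_i+1)$ vectors $v_{\bs k}$ are therefore linearly independent in $\R^M$.\hfill$\blacksquare$

\smallskip
\textit{Proof of Corollary~\ref{cor:faces}}:
Fix $i$, and write $\mc F=\mc F_i(\hat x_i)$ and $r=r_i$. We first find $u^0,\dots,u^r\in\mc F$ and affine maps $f_1,\dots,f_r:\mc F\to[-1,1]$ with $f_k(u^k)=1$ and $f_k(u^j)=-1$ for $j<k$.

If $\mc F$ is not $2$-level, it is not a point. Take any affine $f_1$ with range $[-1,1]$ on $\mc F$, a minimizer $u^0$ and a maximizer $u^1$. If $\mc F$ is $2$-level, take faces $\{u^0\}=\mc F^0\subsetneq\dots\subsetneq\mc F^r=\mc F$. For $k\ge1$, some facet of $\mc F$ contains $\mc F^{k-1}$ but not $\mc F^k$. Let $f_k$ equal $-1$ on that facet and $1$ at the other vertices, and let $u^k$ be a vertex of $\mc F^k$ off the facet.

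The face $\mc F$ lies in the hyperplane $u^\top\hat x_i=h_i(\hat x_i)$, which misses the origin. Hence $f_k(u)=u^\top g_k$ on $\mc F$ for some vector $g_k$. For $\varepsilon\in(0,1)$, the point $\bar{\bs x}=(1-\varepsilon)\hat{\bs x}$ has slack $s=\varepsilon\beta$ and the same worst-case faces as $\hat{\bs x}$. Put $\xi^k=sg_k$. For small $\varepsilon$, the points $\bar x_i$ and $\bar x_i\pm\xi^k$ lie in $\Omega_i$. Moreover their worst cases lie in $\mc F$, since $\mc U_i$ has finitely many vertices. It follows that
\[
h_i(\bar x_i\pm\xi^k)=h_i(\bar x_i)+s\max_{\mc F}(\pm f_k)\le h_i(\bar x_i)+s.
\]
This is a staircase of length $r$. One $\varepsilon$ serves all agents, and Theorem~\ref{th:product} applies.\hfill$\blacksquare$

\smallskip
\textit{Proof of Proposition~\ref{prop:box}}:
At $\bar{\bs x}=0$, agent $i$ has a staircase of length $n_i$: take $\xi^k=e_k$, and let $u^k$ have its first $k$ entries equal to $1$ and the others equal to $-1$. Theorem~\ref{th:product} gives the lower bound.

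For each $\sigma=(\sigma_2,\dots,\sigma_N)\in\{\pm1\}^{N-1}$, give every agent $i$ a vector $y_i^\sigma\in\R^p$, and impose
\[
\begin{gathered}
y_i^\sigma\ge0,\quad\mathbf 1^\top y_i^\sigma=1+\sigma_ix_i\quad(i\ge2),\\
\mathbf 1^\top y_1^\sigma=N,\qquad
y_1^\sigma-\textstyle\sum_{i\ge2}y_i^\sigma\ge|x_1|.
\end{gathered}
\]
This takes $(N-1)p+2p$ linear inequalities for each $\sigma$. Summing the entries of the last constraint gives $\|x_1\|_1+\sum_{i\ge2}\sigma_ix_i\le1$ for all $\sigma$, that is, $\bs x\in\mc X$. All auxiliary vectors are nonnegative with bounded sums, so the set is compact.

Given $\bs x\in\mc X$, the first line can be satisfied. For any vectors satisfying it, we can satisfy the second line by taking $y_1^\sigma=|x_1|+\sum_{i\ge2}y_i^\sigma+te_1$ with a suitable $t\ge0$. So the set is an extension, and agent 1 can make every feasible deviation.

Now let $i\ge2$ and $x_i'\in\mc X_i(\bs x_{-i})$. The vector $v=y_1^\sigma-|x_1|-\sum_{j\ne1,i}y_j^\sigma$ satisfies $v\ge y_i^\sigma\ge0$ and
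\[
\mathbf 1^\top v=2-\|x_1\|_1-\textstyle\sum_{j\ne1,i}\sigma_jx_j\ge1+\sigma_ix_i'\ge0.
\]
Agent $i$ reaches $x_i'$ by replacing each $y_i^\sigma$ with a vector $\lambda v$, $\lambda\in[0,1]$, whose entries sum to $1+\sigma_ix_i'$. Lemma~\ref{lem:reach}(i) gives exactness.\hfill$\blacksquare$

\smallskip
\textit{Proof of Theorem~\ref{th:rate}}:
(i) Here $\mc X=\{\|\bs x\|_1\le1\}$. Let $\bs c=\pm e_i$. In the uncertain game each $j\ne i$ can always move to $0$, so a GNE has $\bs x_{-i}=0$ and hence equals $\bs c$.

Suppose that none of the $2N$ extended games has a GNE with $\|\bs x\|_1<\rho$. We show that $M\ge e^{N\varphi(\rho)}$. Let $\bs w\in\mc W$ lie over $0$. If agent $i$ moves to the right or left endpoint of the interval $\mc R_i(\bs w)\subseteq[-1,1]$, we obtain a GNE for $\bs c=e_i$ or $\bs c=-e_i$, respectively. As the interval contains $0$, it must contain $\pm\rho$. So Lemma~\ref{lem:mid} applies with $\bar{\bs x}=0$ and $\xi_i=\rho$.

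Put $G_0=G(\bar{\bs w})$ and $B_i=\frac12(G(\bs w^{i,-})-G(\bs w^{i,+}))$. Since $-G_0\preceq B_i\preceq G_0$, we can write $B_i=G_0^{1/2}A_iG_0^{1/2}$ with $-I\preceq A_i\preceq I$. For $\sigma\in\{\pm1\}^N$, let $Y_\sigma=G_0^{1/2}Z_\sigma G_0^{1/2}\succeq0$, with $Z_\sigma$ from Lemma~\ref{lem:cert}. Then $\tr Y_\sigma=1$ and $\tr(Y_\sigma A_i)=\rho\sigma_i$. Consequently,
\begin{equation}\label{eq:eig}
\lambda_{\max}\big(\textstyle\sum_i\sigma_iA_i\big)\ge\rho N\quad\text{for all }\sigma.
\end{equation}

The $Y_\sigma$ form a quantum random access code, so what remains is Nayak's bound \cite{ANTV}; see also \cite{HRS} for the link between such codes and signed matrix sums. We include a short proof by the method of \cite{AW}. Let $\sigma$ be uniform and $\theta\ge0$. For a fixed symmetric $S$, the Golden--Thompson inequality gives
\[
\mathbb E\tr e^{S+\theta\sigma_iA_i}\le\tr\big(e^S\cosh(\theta A_i)\big)\le\cosh\theta\,\tr e^S.
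\]
Applying this to one sign at a time, and using \eqref{eq:eig}, we get
\[
e^{\theta\rho N}\le\mathbb E\tr e^{\theta\sum_i\sigma_iA_i}\le M(\cosh\theta)^N.
\]
Take $\theta=\operatorname{artanh}\rho$, or let $\theta\to\infty$ if $\rho=1$. This gives $M\ge e^{N\varphi(\rho)}$.

(ii) We first find a small set $\mc S\subseteq\{\pm1\}^N$ with
\begin{equation}\label{eq:cover}
\max_{\sigma\in\mc S}\sigma^\top\bs x\ge\rho\|\bs x\|_1\quad\text{for all }\bs x\in\R^N.
\end{equation}
This is a variant of the covering codes used in \cite{ANTV}. Let $\mc T_{\bs x}=\{\sigma\mid\sigma^\top\bs x\ge\rho\|\bs x\|_1\}$ and $m=\lfloor(1-\rho)N/2\rfloor$. To bound $|\mc T_{\bs x}|$, we may assume $\bs x\ge0$. If $\sigma$ has exactly $m$ negative entries, then the average of $\sigma^\top\bs x$ over the $N$ cyclic shifts of $\sigma$ is $(1-2m/N)\|\bs x\|_1\ge\rho\|\bs x\|_1$. Each orbit of such vectors thus meets $\mc T_{\bs x}$, and $|\mc T_{\bs x}|\ge\binom Nm/N$.

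If $m+1\le N/2$, the standard entropy bound $\binom Nl\ge2^Ne^{-N\varphi(1-2l/N)}/(N+1)$ at $l=m+1$, together with the monotonicity of $\varphi$, gives
\[
\binom Nm\ge\frac1N\binom N{m+1}\ge\frac{2^Ne^{-N\varphi(\rho)}}{N(N+1)}.
\]
Otherwise $m=\lfloor N/2\rfloor$ and $\binom Nm\ge2^N/(N+1)$. In both cases, $\mc T_{\bs x}$ has density at least $\gamma=e^{-N\varphi(\rho)}/(N^2(N+1))$.

There are at most $2^{N^2}$ distinct sets $\mc T_{\bs x}$. A sample of $\lceil N^2/\gamma\rceil$ independent uniform sign vectors misses one of them with probability at most $2^{N^2}e^{-N^2}<1$. Hence \eqref{eq:cover} holds for some $\mc S$ with $|\mc S|\le N^4(N+1)e^{N\varphi(\rho)}+1$.

Next, we build an extension whose auxiliary state any agent can reset. Give agent $i$ a vector $y_i\in\R^{2N}$. Abbreviate $\mu=\mathbf 1-\sum_iy_i$, and split it as $\mu=(\mu^+,\mu^-)$ with $\mu^\pm\in\R^N$. Define $\mc W$ by
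\[
\begin{gathered}
y_i\ge0\quad(i\in\mc I),\qquad\mu\ge0,\\
\sigma^\top(\bs x-\mu^++\mu^-)\le\rho(1-\mathbf 1^\top\mu)\quad(\sigma\in\mc S).
\end{gathered}
\]
By \eqref{eq:cover}, every point of $\mc W$ has $\|\bs x-\mu^++\mu^-\|_1\le1-\mathbf 1^\top\mu$, so $\|\bs x\|_1\le1$. Conversely, given $\bs x\in\mc X$, let $\mu^\pm$ be its positive and negative parts, and take $y_1=\mathbf 1-\mu$ and $y_i=0$ for $i\ge2$. Thus $\mc W$ is an extension. It is compact, since $0\le y_i\le\mathbf 1$.

From any point of $\mc W$, agent $i$ can replace $y_i$ with $y_i+\mu$, which resets $\mu$ to $0$. The constraints then admit every $x_i'$ with $\|(x_i',\bs x_{-i})\|_1\le\rho$. By Lemma~\ref{lem:reach}(ii), $\mc W$ is $\rho$-exact. Its size is $|\mc S|+2N^2+2N$, which is at most $2N^5e^{N\varphi(\rho)}$ for $N\ge2$.\hfill$\blacksquare$

\end{document}
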